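# Minimum k-Cut in Hypergraphs via Branching Contractions and Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every fixed $k\ge 3$, we prove two results about minimum $k$-cut in hypergraphs of arbitrary rank with $n$ vertices and $m$ hyperedges.

- For every fixed $\delta>0$, a Monte Carlo algorithm finds a minimum $k$-cut in $O(m^{1+o(1)}n^{k-1+\delta}\log^2(2W))$ time when the weights are positive integers at most $W$. The previous bound, due to Fox, Panigrahi, and Zhang, is $\widetilde O(mn^{2k-2})$.
- Unless the randomized Strong Exponential Time Hypothesis fails, no algorithm runs in $m^{O(1)}n^{k-1-\varepsilon}$ time for any $\varepsilon>0$.

The algorithm combines a reweighted branching contraction with a flow-based procedure. The instances on which contraction is unreliable turn out to have enough structure for flows to solve them.

## 1 INTRODUCTION

We lower the exponent of $n$ for minimum $k$-cut in integer-weighted hypergraphs from $2k-2$ to $k-1+\delta$. We also give conditional evidence that $k-1$ is the right exponent.

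### 1.1 Minimum k-Cut in Graphs

A ***$k$-partition*** divides the vertices into $k$ nonempty parts. The edges not contained in a part form a ***$k$-cut***. Karger and Stein [15] find a $k$-cut of minimum weight in $\widetilde O(n^{2k-2})$ time by recursive random contraction. Gupta, Harris, Lee, and Li [13] showed that contraction achieves $\widetilde O(n^k)$. Using tree packings, Li and Vaughn [19] recently obtained $\widetilde O((m+n)n^{k-2})$ time. Vaughn [21] then obtained $\widetilde O(m+n^{k-1})$ for polynomially bounded weights.

### 1.2 Minimum k-Cut in Hypergraphs

A ***hypergraph*** $H=(V,E)$ has hyperedges $e\subseteq V$ with weights $w(e)$. Its ***order*** is $|V|$, its ***rank*** is $\max_e|e|$, and its ***total size*** is $\sum_e|e|$. A hyperedge ***crosses*** a partition $\mathcal P$ if it meets at least two parts. We write $\partial\mathcal P$ for the set of crossing hyperedges, and $\lambda_k(H)$ for the minimum of $w(\partial\mathcal P)$ over $k$-partitions.

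The hypergraph $H[Z]$ has vertex set $Z$ and the hyperedges contained in $Z$. The ***contraction*** $H/e$ identifies the vertices of $e$ and discards hyperedges of size one.

Chandrasekaran, Xu, and Yu [6] gave the first polynomial-time algorithm for fixed $k$ and arbitrary rank. Fox, Panigrahi, and Zhang [11] reduced the time to $O(mn^{2k-2}\log^2n)$ for $k\ge3$ by branching at random before contractions. To our knowledge, this remains the best published bound.

Two obstacles stand in the way of the exponent $k-1$. First, contracting $e$ removes only $|e|-1$ of the $|e|$ vertices it touches. For small hyperedges, this loses up to a factor of two in the exponent. Second, a cycle has $\binom nk$ minimum $k$-cuts. A contraction scheme that is likely to reach each of them therefore needs about $n^k$ leaves, however it is analyzed.

### 1.3 Our Results

**Theorem 1.1.** *Fix $k\ge3$ and $\delta>0$. Given a hypergraph with $n$ vertices, $m$ hyperedges, and positive integer weights at most $W$, a minimum $k$-cut can be computed with high probability in $O(m^{1+o(1)}n^{k-1+\delta}\log^2(2W))$ time.*

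When $m$ and $W$ are polynomial in $n$, this gives $O(mn^{k-1+\delta})$ time for every $\delta>0$. For instance, the bound for 3-cut falls from $\widetilde O(mn^4)$ to $O(mn^{2+\delta})$.

Unlike [11], we need integer weights, and we inherit an $m^{o(1)}$ factor from maximum flow. The hidden constants depend heavily on $k$ and $\delta$.

The randomized Strong Exponential Time Hypothesis (SETH) states that for every $\varepsilon>0$ there is a clause width for which satisfiability on $N$ variables has no bounded-error $O(2^{(1-\varepsilon)N})$-time algorithm.

**Theorem 1.2.** *Assume randomized SETH, and fix $k\ge3$, $\varepsilon>0$, and $C\ge1$. No bounded-error algorithm finds a minimum $k$-cut in $O(m^Cn^{k-1-\varepsilon})$ time. This holds even for unit weights, with parallel hyperedges allowed.*

### 1.4 Techniques and Organization

Section 2 changes the selection and branching probabilities of [11] so that small hyperedges are selected more often. This achieves the exponent $k-1+\delta$ unless small hyperedges contribute substantially to the optimum cut. We call these remaining instances *critical*.

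Section 3 replaces a critical hypergraph by an unweighted *skeleton* of total size $\widetilde O(n)$. In the skeleton, some refinement of the optimum partition is nearly optimal and has well-connected parts.

Section 4 starts from one vertex in each part. It uses flows in the skeleton to restrict every vertex to at most two possible parts.

Section 5 resolves this ambiguity. If the refinement has more than $k$ parts, there is none. Otherwise, a few guessed vertices make the graph of ambiguous pairs of parts bipartite. One maximum flow with the true weights then settles all remaining vertices at once. This last step avoids listing all minimum $k$-cuts.

Section 6 proves the lower bound.

### 1.5 Related Work

Chandrasekaran and Chekuri [5] gave the first deterministic polynomial-time algorithm for fixed $k$, based on minimum terminal cuts. Beideman, Chandrasekaran, and Wang [2] used this approach for enumeration. Our Lemmas 4.1 and 4.2 are approximate versions of uncrossing arguments in [5].

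Bao, Wang, and Zhao [1] studied the role of small hyperedges in the algorithm of [11]. Under a conjecture on their proportion, they obtain $\widetilde O(mn^k+n^{4k-3})$ time for unweighted hypergraphs.

Sampled skeletons originate with Karger [14]. Ghaffari, Karger, and Panigrahi [12] developed sampling for hypergraph connectivity. Our trimming step uses the fault-tolerant sampling technique of Dinitz and Krauthgamer [9].

Our lower bound combines the split-and-list reduction of Williams [22], the common-root construction of Chekuri and Li [7], and the Reed–Solomon gadget of Karthik and Manurangsi [16]. We extend that gadget from pairs to tuples. Bukh, Karthik, and Narayanan [4] proved related SETH bounds for $k$-set intersection.

## 2 BRANCHING CONTRACTIONS

Throughout, $m$ is the number of hyperedges of the *input*, and $n$ is the order of the *current* hypergraph. Assume $\delta\le1$ and set
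$$a=k-1+2\delta,\qquad \theta=\delta/k,\qquad s=\lceil\exp(k^3/\delta)\rceil,\qquad B=12k^3 .$$
A hyperedge is ***small*** if $|e|\le s$. Instances with $n\le 2ks$ are solved by brute force, so assume $n>2ks$. Define
$$\phi_e=\binom{n-|e|}{k-1}\Big/\binom n{k-1},\qquad x_e=\frac{n-|e|+1}{n}.$$
Thus $\phi_e$ is the probability that $e$ misses a random set of $k-1$ vertices, and $H/e$ has order $x_en$. Small hyperedges satisfy $1-\phi_e\le ks/n\le 1/2$.

Making $k-1$ random vertices into singleton parts gives the inequality of [6, 11]:
$$\lambda_k(H)\le\sum_{e}w(e)(1-\phi_e).\tag{1}$$
It holds for all $n\ge k\ge2$.

The ***redo probability*** $z_e$ and the ***selection weight*** $u_e$ are given by
$$1-z_e=x_e^{a}\exp(-4ks/m),\qquad u_e=\frac{b_e\,w(e)\,\phi_e}{1-z_e}.$$
Here $b_e=B$ if $e$ is small and $n\le m$, and $b_e=1$ otherwise.

**Lemma 2.1.** *If $\phi_e>0$, then $\phi_e\ge x_e^{3k^3}$ and*
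$$u_ez_e\ge w(e)(1-\phi_e)+w(e)(\phi_e^{-\theta}-1).$$

*Proof.* Drop the subscripts and let $n'=xn\ge k$. For $i<k$ we have $(1-i/n')^{-1}\le 1+k^2/n'$. Hence
$$\phi\ge x^{k-1}\prod_{i=1}^{k-1}(1-i/n')\ge x^{k-1}\exp(-k^3/n').$$
Bernoulli's inequality gives $x^{-n'}\ge|e|$, so $\phi\ge x^{k-1+k^3/\ln|e|}$. This proves the first claim.

For the second, note that $uz=bw\phi\,((1-z)^{-1}-1)$. If $e$ is not small, then $\phi\ge x^{k-1+\delta}$. Thus $x^{-a}\ge\phi^{-1-\theta}$ and $uz\ge w(\phi^{-\theta}-\phi)$, as required.

If $e$ is small, then $\phi\ge1/2$ and $\phi^{-\theta}-1\le\theta(1/\phi-1)\le1-\phi$. It therefore suffices to show $b\,((1-z)^{-1}-1)\ge4(1-\phi)$.

- For $n\le m$, this follows from $x^{-a}-1\ge\ln(1/x)\ge(1-\phi)/(3k^3)$.
- For $n>m$, it follows from $\exp(4ks/m)-1\ge4ks/n$. □

Given a minimum $k$-partition $\mathcal P$, let $F=\partial\mathcal P$ and let $\xi$ be the total weight of the small hyperedges in $F$. Every $e\notin F$ has $\phi_e>0$, so we may define
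$$\Lambda=\sum_{e\notin F}w(e)(1-\phi_e),\qquad \Gamma=\sum_{e\notin F}w(e)(\phi_e^{-\theta}-1).$$
From (1) and $\phi^{-\theta}-1\ge\theta(1-\phi)$ we get
$$\sum_{e\in F}w(e)\phi_e\le\Lambda\le\Gamma/\theta. \tag{2}$$
Also, for every $\eta\in(0,1)$,
$$w(\{e\notin F:\phi_e<\eta\})\le\Gamma/(\eta^{-\theta}-1).\tag{3}$$

We call $H$ ***critical*** if $2ks<n\le m$ and $\xi>\Gamma/(2B)$ for some minimum $k$-partition. Sections 3–5 prove the following theorem.

**Theorem 2.2.** *There is a procedure FlowCut that returns a $k$-partition of $H$ in $m^{1+o(1)}n^{k-1}\log^2(2W)$ time whenever $2ks<n\le m$. If $H$ is critical, this partition is minimum with probability at least $1/2$.*

### 2.1 Algorithm Details

The algorithm never tests whether a hypergraph is critical. It calls FlowCut at random moments instead. As usual, we assume that the required coin flips can be performed exactly.

```
ContractAndFlow(H):
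  If n ≤ 2ks, solve H by brute force and return
  If every φ_e is 0, return any k-partition
  Repeat
      Select a hyperedge e with probability proportional to u_e
      Call ContractAndFlow(H/e)
      With probability 1 − z_e, leave the loop
  Let e be the last hyperedge selected
  If n ≤ m, then with probability 1 − x_e call FlowCut(H)
  Return the lightest k-partition found
```

The second base case is correct because a hyperedge with $\phi_e=0$ crosses every $k$-partition.

We store each hypergraph as an incidence matrix. We also store the size of each hyperedge and a list of the vertices it misses. As in [11], we build $H/e$ by copying the columns outside $e$ and adding the new vertex to every hyperedge that lost a vertex.

Charge this work, and the selection of $e$, to the recursive call. Apart from FlowCut, a call of order $n$ then costs $O(mn)$.

### 2.2 Running Time Analysis

Let $Sn^{k-1}$ bound the time of FlowCut, where $m\le S=m^{1+o(1)}\log^2(2W)$.

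**Lemma 2.3.** *ContractAndFlow takes $O(Sn^{a+\delta})$ expected time.*

*Proof.* For a hypergraph with $m'\le m$ hyperedges, we prove the bound
$$\Phi=Dn^{a+\delta}\exp(4ksm'/m)$$
by induction on $n$, for a suitable $D=O(S)$. The base cases are immediate.

Let $\nu_e$ be the probability that $e$ is the last hyperedge selected. Then $e$ is selected $\nu_e/(1-z_e)$ times in expectation. Put $y=\sum_e\nu_e(1-x_e)$, so that $y\ge1/n$.

Every contraction removes a hyperedge. The recursive calls therefore have expected cost at most
$$\Phi\sum_e\nu_ex_e^{\delta}\le\Phi\,(1-\delta y).$$
The remaining expected cost is at most $O(mn)+ySn^{k-1}$. Since $k\ge3$, this is $O(ySn^{k-1})$, which is at most $\delta y\Phi$ once $D/S$ is a large enough constant. □

### 2.3 Probability of Success

**Lemma 2.4.** *ContractAndFlow returns a minimum $k$-partition with probability at least a constant $q=q(k,\delta)>0$.*

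*Proof.* We use induction on $n$. Fix a minimum $k$-partition, chosen to witness criticality if $H$ is critical. Let $\sigma=1/2$ if $H$ is critical and $\sigma=0$ otherwise.

Contracting $e\notin F$ preserves the optimum. Hence the failure probability $f$ satisfies
$$f\le\sum_e\frac{u_e}{\sum_{h}u_h}\,\bigl(1-q\,\mathbf 1[e\notin F]\bigr)\Bigl(z_ef+(1-z_e)\bigl(1-\sigma(1-x_e)\bigr)\Bigr).$$
The right side is affine in $f$ with slope less than one. So it suffices to show that it is at most $1-q$ at $f=1-q$. After substitution, this follows from
$$q\sum_{e\in F}u_e(1-z_e)\le(1-q)\sum_{e\notin F}u_e\bigl(qz_e+\sigma(1-z_e)(1-x_e)\bigr).\tag{4}$$

Suppose $H$ is not critical. By (2), the left side is at most $q(\Lambda+\Gamma/2)$. By Lemma 2.1, the right side is at least $q(1-q)(\Lambda+\Gamma)$. Since $\Lambda\le\Gamma/\theta$, inequality (4) holds for $q\le\theta/4$.

Suppose $H$ is critical. By (2), the left side is at most $qB\Lambda$. Also $\xi\le2\Lambda$, and hence $\Gamma\le4B\Lambda$. By (3), there is a constant $\eta_0>0$ such that the hyperedges $e\notin F$ with $\phi_e<\eta_0$ weigh at most $\Lambda/2$. Lemma 2.1 gives $1-\phi_e\le3k^3(1-x_e)$, so
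$$\sum_{e\notin F}u_e(1-z_e)(1-x_e)\ge\frac1{3k^3}\sum_{e\notin F}w(e)\phi_e(1-\phi_e)\ge\frac{\eta_0\Lambda}{6k^3}.$$
Thus (4) holds for a small enough constant $q$. □

*Proof (of Theorem 1.1).* Stop a run once it exceeds $2/q$ times the bound of Lemma 2.3. By Markov's inequality, it still succeeds with probability at least $q/2$. Return the best of $O(\log n)$ runs, and rescale $\delta$. □

## 3 A SPARSE SKELETON

In Sections 3–5 we have $n\le m$, and $\widetilde O$ hides powers of $\log m$. We begin with a sampling bound in the style of [12].

**Lemma 3.1.** *Let $n\ge j\ge2$ and $0<\zeta<1/2$. Form an unweighted hypergraph $G$ by independently taking $\mathrm{Poisson}(\rho w(e))$ copies of each hyperedge $e$ of $H$. With $\lambda=\lambda_j(H)$,*
$$\Pr[\lambda_j(G)\le(1-2\zeta)\rho\lambda]\le n^{2j}\exp(-\zeta^2\rho\lambda).$$

*Proof.* Contract each hyperedge at rate $w(e)$ in continuous time. At order $N$, consider the potential $\Psi=\binom N{j-1}\binom{N-1}{j-1}$ from [11]. It is at least one if $N\ge j$, and zero otherwise.

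Contracting $e$ multiplies $\Psi$ by at most $\phi_e$, defined here with $N$ and $j$. By (1), the drift of $\Psi$ is at most $-\lambda\Psi$. So at time $\zeta\rho$, at least $j$ components remain with probability at most $n^{2j}\exp(-\zeta\rho\lambda)$.

Keeping each hyperedge of $G$ with probability $\zeta$ gives the same distribution of components. Suppose $\lambda_j(G)\le y=(1-2\zeta)\rho\lambda$. Then this thinning leaves at least $j$ components with probability at least
$$(1-\zeta)^y\ge\exp(-\zeta(1-\zeta)\rho\lambda).$$
Dividing the two bounds proves the lemma. □

**Lemma 3.2.** *For every constant $\varepsilon\in(0,1/4)$ there are a constant $M$ and an integer $c=\Theta(\log m)$ with the following property. In $\widetilde O(mn\log(2W))$ time, one can construct $O(\log(mW))$ unweighted hypergraphs on $V$, each of total size $\widetilde O(n)$.*

*If $H$ is critical, there is a partition $\mathcal Z=(Z_1,\dots,Z_K)$ with $k\le K\le k+s$ that refines a minimum $k$-partition of $H$. With probability at least $0.9$, it satisfies the following in one of the constructed hypergraphs $G$:*

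- **(S1)** *Every cut of every $G[Z_i]$ has at least $c$ hyperedges.*
- **(S2)** *$|\partial\mathcal Z|\le\lambda_k(G)+20\varepsilon c$ and $|\partial\mathcal Z|\le Mc$.*
- **(S3)** *Some hyperedge of size at most $s$ meets at least $K-k+2$ parts.*

*Proof.* Let $\mathcal P$ witness criticality. Put $c_t=2^{-k-s}\varepsilon^{s-t}\xi$ for $0\le t<s$.

*Removing nearly spanning hyperedges.* Let $H'$ consist of the hyperedges with $\phi_e\ge\eta$, for a constant $\eta\le1/2$, and write $w'$ for weight in $H'$. All small hyperedges are kept.

Since $\Gamma<2B\xi$, inequality (3) lets us choose $\eta$ so that the removed hyperedges outside $F$ weigh at most $c_0$. The partition $\mathcal P$ already pays for all other removed hyperedges. Hence
$$w'(\partial\mathcal P)\le\lambda_k(H')+c_0.$$
By (2), we also have $w'(\partial\mathcal P)\le\Lambda/\eta=O(\xi)$.

*Refining the partition.* This step belongs only to the analysis. Start with $\mathcal Z=\mathcal P$. After $t\le s-2$ splits, split a part $Z$ along a cut of $H'[Z]$ of weight less than $c_{t+1}$, if there is one. Otherwise stop.

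After $t$ splits there are $K=k+t$ parts, and $w'(\partial\mathcal Z)\le\lambda_k(H')+2c_t$. Merging any $t+1$ parts leaves a $k$-partition, so it saves at most $2c_t$. The crossing hyperedges that meet at most $t+1$ parts therefore weigh at most $2^{k+s}\cdot2c_t\le\xi/2$.

It follows that small hyperedges of total weight at least $\xi/2$ each meet at least $t+2$ parts. In particular, the process cannot reach $t=s-1$.

When it stops, put $c^*=c_{t+1}\le\xi/2$. Every cut of every $H'[Z_i]$ weighs at least $c^*$. For a constant $M_0\ge1$, we also have
$$c^*\le\lambda_k(H')\le w'(\partial\mathcal Z)\le\min\{\lambda_k(H')+2\varepsilon c^*,\ M_0c^*\}.$$

*Sampling.* Let $c=\lceil C\log m\rceil$ for a large constant $C$. Since $1\le\xi\le mW$, trying $O(\log(mW))$ powers of two finds $\rho$ with $2c\le\rho c^*<4c$. Let $G_0$ be the Poisson sample of $H'$ at rate $\rho$.

Apply Lemma 3.1 with $\zeta=\varepsilon/M_0$, once to $H'$ with $j=k$ and once to each nonsingleton $H'[Z_i]$ with $j=2$. Together with a Chernoff bound, this shows that the following all hold in $G_0$ with probability at least $0.95$:

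- properties (S1) and (S3);
- $\lambda_k(G_0)\ge\rho\lambda_k(H')-2\varepsilon\rho c^*$;
- $|\partial\mathcal Z|\le\rho w'(\partial\mathcal Z)+\varepsilon\rho c^*$.

The last two imply (S2) with $M=\lceil4M_0+4\rceil$.

*Trimming.* Let $J=2Mc$, and generate at most $J$ copies of each hyperedge. Perform $O(J^2\log m)$ rounds. In each round, keep each copy with probability $1/J$ and compute a spanning forest of the vertex–hyperedge incidence graph. Discard the hyperedge nodes of forest degree at most one. At most $2n$ incidences remain.

Obtain $G$ by trimming each copy to the incidences that remain in some round. Its total size is $\widetilde O(n)$.

Fix a set $D$ of fewer than $J$ copies and a generated copy $e\notin D$. A round keeps $e$ and nothing from $D$ with probability at least $1/(3J)$. In that case, the vertices of $e$ are connected in $G-D$. By a union bound, with probability at least $0.95$, the hypergraphs $G-D$ and $G_0-D$ have the same components for every such $D$.

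The three properties now pass to $G$.

- For (S1), delete $\partial\mathcal Z$ and fewer than $c$ further hyperedges. Every $Z_i$ stays connected.
- For (S2), we have $\lambda_k(G)\ge\min\{J,\lambda_k(G_0)\}$, and trimming creates no crossing hyperedges.
- For (S3), let $e$ be the witness in $G_0$ and delete $\partial\mathcal Z\setminus\{e\}$. The parts met by $e$ stay connected, so the trimmed copy still meets all of them. □

## 4 FLOWS IN THE SKELETON

Fix $G$ and $\mathcal Z$ satisfying (S1)–(S3). Until stated otherwise, all cuts are taken in $G$. Put
$$\beta=20\varepsilon c,\qquad\gamma=5k^2\beta.$$
The constants in all $O(\gamma)$ terms below depend only on $k$ and $s$, and **not on $\varepsilon$ or $M$**. We choose $\varepsilon$ small enough that each such term is less than $c/2$.

Let $\partial A$ be the set of hyperedges crossing $(A,V\setminus A)$, and let $d(A)=|\partial A|$. For nonempty sets $X$ and $T$, an ***$(X,T)$-cut*** is a set $A$ with $X\subseteq A\subseteq V\setminus T$. Let $\mu(X,T)$ be the minimum value of such a cut, or $\infty$ if $X$ meets $T$. The ***slack*** of $A$ is $d(A)-\mu(X,T)$.

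We use two standard consequences of the submodularity of $d$.

- The union or intersection of two $(X,T)$-cuts has slack at most the sum of their slacks.
- There is a unique inclusion-minimal minimum $(X,T)$-cut, and it can only grow when $X$ grows.

There are $\mu(X,T)$ hyperedge-disjoint paths from $X$ to $T$ [18]. A path is a sequence $v_0,e_1,v_1,\dots$ of vertices and distinct hyperedges with $v_{t-1},v_t\in e_t$. A ***prefix*** is a vertex set $\{v_0,\dots,v_t\}$.

We only compare $\mu$ with polylogarithmic thresholds. Augmenting paths therefore perform each comparison in $\widetilde O(n)$ time. When $\mu$ is within the threshold, they also give the paths and the minimal minimum cut.

For $Y\subseteq A$, let $\mathrm{in}_A(Y)$ count the hyperedges inside $A$ that meet both $Y$ and $A\setminus Y$. Let $\mathrm{Out}_A(Y)$ be the set of $e\in\partial A$ with $e\cap A\subseteq Y$. Then
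$$d(A\setminus Y)=d(A)+\mathrm{in}_A(Y)-|\mathrm{Out}_A(Y)|.\tag{5}$$
We omit the subscript when $A$ is the part $Z_i$ containing $Y$.

### 4.1 Uncrossing

**Lemma 4.1.** *Suppose $A\supseteq Z_i$ contains no other part entirely. Let $\tau$ count the hyperedges of $\partial\mathcal Z$ that meet $A$ but miss $Z_i$. Then $d(A)\ge d(Z_i)+\tau-\beta$.*

*Proof.* The set $A$ and the sets $Z_j\setminus A$ for $j\ne i$ form a $K$-partition. It has $d(A)+|\partial\mathcal Z|-d(Z_i)-\tau$ crossing hyperedges. By (S2), this number is at least $|\partial\mathcal Z|-\beta$. □

**Lemma 4.2.** *Suppose $\mu(X,T)+2k^2g<\lambda_k(G)$. Then the union and the intersection of any nonempty family of $(X,T)$-cuts of slack at most $g$ have slack at most $2kg$.*

*Proof.* By taking complements, it suffices to treat unions. Let $r=2k-2$. We show that an inclusion-minimal subfamily with the same union has fewer than $r$ members.

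Otherwise, choose $r$ of its members, and let $A$ be their union. Let $Y_t$ consist of the vertices in the $t$-th chosen member and in no other chosen member. These sets are disjoint, and they are nonempty by minimality.

Both $A$ and $A\setminus Y_t$ have slack at most $rg$. By (5),
$$\mathrm{in}_A(Y_t)\le|\mathrm{Out}_A(Y_t)|+rg.$$
Number the sets so that $|\mathrm{Out}_A(Y_t)|$ is nondecreasing. The $k$-partition consisting of $Y_1,\dots,Y_{k-1}$ and the remaining vertices has value at most
$$d(A)-\sum_{t\ge k}|\mathrm{Out}_A(Y_t)|+\sum_{t<k}\mathrm{in}_A(Y_t)\le\mu(X,T)+krg<\lambda_k(G),$$
a contradiction. □

### 4.2 Cores and Hulls

Suppose a part $Z$ is an $(X,T)$-cut, and fix a maximum family of hyperedge-disjoint paths from $X$ to $T$. For each path $P$, let $P^Z$ be its longest prefix contained in $Z$.

**Lemma 4.3.** *If $A\subsetneq Z$ contains $X$ and every $P^Z$, then $A$ has slack at least $c$.*

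*Proof.* Consider the hyperedge that follows $P^Z$ on each path. These are $\mu(X,T)$ distinct members of $\partial A$, none contained in $Z$. Property (S1) supplies $c$ further members inside $Z$. □

Given ***terminals*** $t_i\in Z_i$, we call $X_1,\dots,X_K$ ***cores*** if
$$t_i\in X_i\subseteq Z_i\quad\text{and}\quad\mu\bigl(X_i,\{t_j:j\ne i\}\bigr)\ge d(Z_i)-\gamma\qquad\text{for all }i.$$

**Lemma 4.4.** *Given terminals, one can list $\widetilde O(1)$ tuples $(X_1,\dots,X_K)$ in $\widetilde O(n)$ time, one of which consists of cores. Each $X_i$ is the union of $\{t_i\}$ and $O(1)$ prefixes of paths.*

*Proof.* We treat each $i$ separately. Let $Z=Z_i$ and $T=\{t_j:j\ne i\}$, and grow a search tree from $X=\{t_i\}$.

At a node $X$, compute $\mu=\mu(X,T)$, and abandon the node if $\mu>Mc$. Otherwise compute $\mu$ disjoint paths. On each path, use binary search to find the shortest prefix $P'$ with $\mu(X\cup P',T)>\mu+\beta$. Create the child $X\cup P'$.

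The tree has depth at most $Mc/\beta+1=O(1)$ and degree at most $Mc$. We list all of its nodes.

It remains to show that a node $X\subseteq Z$ with $\mu<d(Z)-\gamma$ has a child contained in $Z$. Suppose not. Then each $P^Z$ lies in a cut of slack at most $\beta$. Take these cuts together with one minimum cut. Each such cut $A$ satisfies
$$d(A\cap Z)\le d(A)+d(Z)-d(A\cup Z)\le\mu+2\beta$$
by submodularity and Lemma 4.1.

Since $d(Z)\le\lambda_k(G)+\beta$, we have $\mu+4k^2\beta<\lambda_k(G)$. By Lemma 4.2, the union of the sets $A\cap Z$ has slack at most $4k\beta<\gamma$. It is therefore a proper subset of $Z$, contradicting Lemma 4.3. □

We next define the ***hull*** of $(X,T)$. Let $\mu=\mu(X,T)$. On each of $\mu$ disjoint paths, find the longest prefix $P'$ with $\mu(X\cup P',T)\le\mu+\gamma$. Let $X^+$ be the union of $X$ and these prefixes. The hull is the minimal minimum $(X^+,T)$-cut.

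Each chosen prefix lies in a cut of slack at most $\gamma$, so the hull has value at most $\mu+\mu\gamma$. When $\mu\le Mc$, it can be computed in $\widetilde O(n)$ time.

**Lemma 4.5.** *If a part $Z$ is an $(X,T)$-cut of slack at most $\gamma$, then the hull contains $Z$. If, in addition, every $(X,T)$-cut of slack at most $\gamma$ is contained in $Z$, then the hull equals $Z$.*

*Proof.* Let $X'=X\cup\bigcup_PP^Z$, and let $A$ be the minimal minimum $(X',T)$-cut. Since $X'\subseteq X^+$, the hull contains $A$.

We have $d(A)\le d(Z)$, so $A\cap Z$ has slack at most $2\gamma<c$ as an $(X,T)$-cut. Lemma 4.3 gives $A\cap Z=Z$.

Under the additional assumption, $X^+\subseteq Z$. The hull then has value at most $d(Z)$, so it too is contained in $Z$. □

### 4.3 Two Possible Parts per Vertex

Fix cores, and put $T_i=\bigcup_{j\ne i}X_j$ and $\mu_i=\mu(X_i,T_i)$. An ***$i$-cut*** is an $(X_i,T_i)$-cut. Thus $Z_i$ is an $i$-cut of slack at most $\gamma$.

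Let $N_i$ be the union of all $i$-cuts of slack at most $\gamma$. Membership can be tested with one flow, since $v\in N_i$ exactly when $\mu(X_i\cup\{v\},T_i)\le\mu_i+\gamma$.

Call a hyperedge an ***$ij$-hyperedge*** if it meets $Z_i$ and $Z_j$ and no other part.

**Lemma 4.6.** *Let $A\supseteq Z_j$ be a $j$-cut of slack $O(\gamma)$, and put $Y_i=A\cap Z_i$. For every $i\ne j$:*

*(a) $Z_i\setminus Y_i$ is an $i$-cut of slack $O(\gamma)$.*

*(b) All but $O(\gamma)$ members of $\mathrm{Out}(Y_i)$ are $ij$-hyperedges.*

*(c) If $Y_i\neq\emptyset$, there are at least $c/2$ $ij$-hyperedges.*

*Proof.* Since $A$ avoids $X_i$, the set $Z_i\setminus Y_i$ is an $i$-cut. By (5),
$$\mathrm{in}(Y_i)-|\mathrm{Out}(Y_i)|\ge-\gamma.\tag{6}$$
Let $E_0$ consist of the members of $\partial Z_j$ contained in $A$. Counting members of $\partial A$ gives
$$d(A)\ge d(Z_j)-|E_0|+\sum_{i\ne j}\mathrm{in}(Y_i).$$
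A member of $E_0$ lies in $\mathrm{Out}(Y_i)$ for every $i\ne j$ whose part it meets. Therefore
$$|E_0|\le\sum_{i\ne j}|\mathrm{Out}(Y_i)|\le\sum_{i\ne j}\mathrm{in}(Y_i)+K\gamma\le|E_0|+O(\gamma).$$

The left sides of (6) thus sum to at most $O(\gamma)$, so each is at most $O(\gamma)$. This proves (a).

A member of $\mathrm{Out}(Y_i)$ that is not an $ij$-hyperedge either lies outside $E_0$ or is counted at least twice in $\sum_i|\mathrm{Out}(Y_i)|$. This proves (b).

If $Y_i\ne\emptyset$, then (S1) gives $\mathrm{in}(Y_i)\ge c$. Hence $|\mathrm{Out}(Y_i)|\ge c-O(\gamma)$, and (c) follows from (b). □

**Lemma 4.7.** *A vertex of $Z_i$ lies in $N_j$ for at most one $j\ne i$.*

*Proof.* Let $i,j,l$ be distinct. Let $A_j$ be a $j$-cut and $A_l$ an $l$-cut, both of slack at most $\gamma$. Put $A_i=Z_i$ and $Y=A_i\cap A_j\cap A_l$.

For $h\in\{i,j,l\}$, let $D_h$ be $A_h$ minus the other two sets. This is an $h$-cut, because the other two sets avoid $X_h$. We claim that
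$$\mathrm{in}(Y)+\sum_hd(D_h)\le\sum_hd(A_h).$$

A hyperedge meeting at least two of the sets $D_h$ crosses each corresponding $A_h$, and it is not counted in $\mathrm{in}(Y)$. Any other hyperedge contributes at most two on the left.

- If it contributes two, it lies in $Z_i$ and meets both $D_i$ and $Y$. It then crosses $A_j$ and $A_l$.
- If it contributes one, it meets two cells of the Venn diagram. It then crosses some $A_h$.

This proves the claim. Hence $\mathrm{in}(Y)\le3\gamma<c$. Since $Y\ne Z_i$, property (S1) forces $Y=\emptyset$. □

## 5 ALGORITHM FOR CRITICAL HYPERGRAPHS

FlowCut tries every skeleton from Lemma 3.2 and every $K$ with $k\le K\le k+s$. It abandons any guess that exceeds a stated size or time bound or produces inconsistent sets. Among the $k$-partitions it finds, together with an arbitrary default, it returns the one of least weight in $H$.

### 5.1 More than k Parts

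Suppose $K>k$. Merging two parts leaves at least $k$ parts. By (S2), there are therefore at most $\beta$ $ij$-hyperedges for each pair $i,j$.

Let $A$ be any $j$-cut of slack at most $\gamma$. Lemma 4.6(c), applied to $A\cup Z_j$, shows that $A\subseteq Z_j$. By Lemma 4.5, the hull of $(X_j,T_j)$ is exactly $Z_j$.

To find terminals, choose a hyperedge of $G$ of size at most $s$, then $K-k+2$ of its vertices, and then $k-2$ further vertices. There are $\widetilde O(n^{k-1})$ choices. By (S3), one of them has a vertex in every part.

For each choice, apply Lemma 4.4 and compute the hulls. Keep the result if the hulls form a partition with at most $Mc$ crossing hyperedges and with connected parts. This takes $\widetilde O(n^k)\le\widetilde O(mn^{k-1})$ time. It gives $\widetilde O(n^{k-1})$ candidates, one of which is $\mathcal Z$.

We cannot afford to scan all of $H$ for each candidate. Instead we use the following data structure.

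**Theorem 5.1 (Duan and Pettie [10]).** *Given a graph with $N$ nodes and $L$ edges and a bound $f$, a deterministic structure of size $\widetilde O(fL)$ can be built in $\widetilde O(LN)$ time. It processes any set of at most $f$ deleted nodes in $O(f^3\log^3N)$ time. It then answers connectivity queries in $O(f)$ time.*

For each hyperedge $h$ of $H$, take the incidence graph of $G$ and add a node adjacent to the vertices of $h$. Build this structure on it with $f=Mc$. The total time is $\widetilde O(mn^2)$.

Given a candidate, delete the nodes of its crossing hyperedges. The added node is then connected to $t_i$ exactly when $h$ meets the $i$-th part. So in $\widetilde O(m)$ time we learn which parts every hyperedge of $H$ meets.

This gives the exact weight of each of the $O(1)$ ways to merge the candidate into $k$ parts. For the candidate $\mathcal Z$, one of them is a minimum $k$-partition. The total time is $\widetilde O(mn^{k-1})$.

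### 5.2 Exactly k Parts

Suppose $K=k$, so $\mathcal Z$ is itself a minimum $k$-partition of $H$. Number the parts so that $|Z_1|\le\dots\le|Z_k|$.

For $v\in Z_i$, let $R_i(v)$ be the intersection of all $i$-cuts of slack at most $\gamma$ that contain $v$. Then $v\in R_i(v)\subseteq Z_i$. Membership can again be tested with one flow:
$$v'\in R_i(v)\iff\mu(X_i\cup\{v\},T_i\cup\{v'\})>\mu_i+\gamma.$$
For $i<j$, choose an inclusion-minimal set $S_{ij}\subseteq Z_i\cap N_j$ such that
$$Z_i\cap N_j\subseteq\bigcup_{v\in S_{ij}}R_i(v).$$
Knowing $S_{ij}$ resolves every vertex that is ambiguous between $i$ and $j$. The next lemma bounds how many vertices we must guess.

**Lemma 5.2.** *The indices $1,\dots,k$ can be colored red and blue so that, for every $1\le l\le k-1$,*
$$\sum_{\substack{l\le i<j\\ i,j\text{ of the same color}}}|S_{ij}|\le k-1-l.\tag{7}$$

*Proof.* First suppose that $\mu_h+4k^3\gamma\ge\lambda_k(G)$ for some $h$. Then all but $O(\gamma)$ members of $\partial\mathcal Z$ meet $Z_h$. By Lemma 4.6(c), $Z_i\cap N_j=\emptyset$ whenever $i,j,h$ are distinct. Color $h$ red and the other indices blue. Every sum in (7) is then zero.

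Otherwise Lemma 4.2 applies to $i$-cuts for every $i$, with $g=\gamma$ and with $g=2k\gamma$. Hence each $N_j$, and each nonempty union of sets $R_i(v)$ for a fixed $i$, has slack $O(\gamma)$. We will show that
$$\sum_{l\le i<j}|S_{ij}|\le2(k-l).\tag{8}$$

*Pieces.* For $v\in S_{ij}$, define the piece
$$Y=(Z_i\cap N_j)\setminus\bigcup_{v'\in S_{ij}\setminus\{v\}}R_i(v').$$
It is nonempty by minimality, and it is contained in $R_i(v)$. Together with Lemma 4.7, this shows that all pieces are pairwise disjoint. They also avoid the cores.

The set $Z_i\setminus Y$ is the union of $Z_i\setminus N_j$ and the sets $R_i(v')$ above. By Lemma 4.6(a), it has slack $O(\gamma)$. Thus (5) and (S1) give
$$c\le\mathrm{in}(Y)\le|\mathrm{Out}(Y)|+O(\gamma).$$

Call a member of $\partial\mathcal Z$ *exceptional* in either of two cases:

- it is one of the exceptions in Lemma 4.6(b) for some $A=N_j$;
- it meets some $N_j$ but misses $Z_j$.

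By Lemmas 4.6 and 4.1, there are $O(\gamma)$ exceptional hyperedges. Let $E_Y$ be the set of nonexceptional members of $\mathrm{Out}(Y)$. Then
$$c\le\mathrm{in}(Y)\le|E_Y|+O(\gamma).\tag{9}$$

Every $e\in E_Y$ is an $ij$-hyperedge, and it meets no piece other than $Y$. Indeed, suppose $e$ meets a piece in $Z_{i'}\cap N_{j'}$ with $i'<j'$. Being nonexceptional, it meets both $Z_{i'}$ and $Z_{j'}$, so $(i',j')=(i,j)$. But $e\cap Z_i\subseteq Y$.

*Exchange.* Put $t=k-l$, and suppose (8) fails. Choose pieces $Y_1,\dots,Y_{2t+1}$ belonging to pairs $l\le i<j$, in nondecreasing order of $|E_Y|$.

Merge $Z_l,\dots,Z_k$ into one part, and then split off $Y_1,\dots,Y_t$. The result is a $k$-partition. Every newly crossing hyperedge is counted in $\mathrm{in}(Y_r)$ for some $r\le t$. The disjoint sets $E_{Y_r}$ with $r>t$ no longer cross.

By (9), the new partition has value at most
$$|\partial\mathcal Z|+\sum_{r\le t}\mathrm{in}(Y_r)-\sum_{r>t}|E_{Y_r}|\le|\partial\mathcal Z|-c+O(\gamma).$$
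This contradicts (S2) and proves (8).

*Coloring.* Form a multigraph with $|S_{ij}|$ edges between $i$ and $j$. If it has no edges, any coloring works. Otherwise, let $i^*$ be the largest index with an edge to a larger index. Color $i^*$ blue and all larger indices red.

Color the remaining indices in decreasing order. Give each a color that makes at most half of its edges to larger indices monochromatic.

For $l>i^*$, the sum in (7) is zero. For $l\le i^*$, all edges from $i^*$ to larger indices are bichromatic, and there is at least one. By (8), the sum is at most $(2(k-l)-1)/2$. It is an integer, so (7) follows. □

The algorithm for this case has four steps.

**Step 1: Terminals and cores.** Guess powers of two $n_1\le\dots\le n_k$ with $|Z_i|\le n_i<2|Z_i|$. We need only consider $n/k\le n_k<2n$.

For each $i$, sample $\lceil n/n_i\rceil$ random vertices as candidates for $t_i$. With constant probability, every sample meets its part. Try all $O(\prod_{i<k}n/n_i)$ terminal tuples, and for each try all tuples from Lemma 4.4.

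**Step 2: Lists.** For each $i<k$, independently sample a set $Q_i$ that contains each vertex with probability $1/(2n_i)$. Let $\hat Z_i$ be the hull of $(X_i,T_i\cup Q_i)$, and put $\hat Z_k=V$.

With probability at least $1/2$, the set $Q_i$ misses $Z_i$. In that case $\hat Z_i\supseteq Z_i$ by Lemma 4.5.

We also claim that $|\hat Z_i|=\widetilde O(n_i)$. By minimality, a hull $A$ is the union of the components of $G-\partial A$ that meet $X^+$. The set $X^+$ lies on $\widetilde O(1)$ paths, and deleting $\partial A$ breaks each into $\widetilde O(1)$ segments. So $A$ is specified by $\widetilde O(1)$ hyperedges and vertices.

All possible hulls therefore lie in a family of size $\exp(\widetilde O(1))$ that depends only on $G$. By a union bound, with probability at least $3/4$, the set $Q_i$ meets every member of this family whose size exceeds a suitable threshold $\widetilde O(n_i)$. Since $\hat Z_i$ avoids $Q_i$, the claim follows. All the required events hold together with constant probability.

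Give each vertex the list $\{i:v\in\hat Z_i\cap N_i\}$. It contains the correct index and, by Lemma 4.7, at most one other. Terminal $t_i$ has the list $\{i\}$.

Vertices outside $U=\bigcup_{i<k}\hat Z_i$ have the list $\{k\}$, and $|U|=\widetilde O(n_{k-1})$. So the lists can be computed in $\widetilde O(n\,n_{k-1})$ time.

**Step 3: Pairs of the same color.** Try every coloring. For its same-colored pairs, try every choice of sets $S_{ij}\subseteq\hat Z_i$ that obeys (7).

If a vertex has a same-colored list $\{i,j\}$ with $i<j$, test whether it lies in $R_i(v)$ for some $v\in S_{ij}$. If so, reduce its list to $\{i\}$, and otherwise to $\{j\}$. This takes $\widetilde O(n\,n_{k-1})$ time per choice. For the choice given by Lemma 5.2, every list keeps its correct index.

**Step 4: One exact flow.** Call a vertex *free* if its list still has two indices. One is red and the other is blue. We find the assignment consistent with the lists that has least weight in $H$, using the selection network of Rhys [20].

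Create a source, a sink, and a node for each free vertex. A free vertex on the source side takes its red index. Also create a node $(h,i)$ for each hyperedge $h$ of $H$ and each index $i$ that appears in the lists of all vertices of $h$.

- If $i$ is red, add an arc of capacity $w(h)$ from the source to $(h,i)$. Add infinite arcs from $(h,i)$ to the free vertices of $h$.
- If $i$ is blue, add infinite arcs from the free vertices of $h$ to $(h,i)$. Add an arc of capacity $w(h)$ from $(h,i)$ to the sink.

For a given assignment, the finite arc at $(h,i)$ can be left uncut exactly when all of $h$ is assigned to $i$. This happens for at most one $i$. So the best network cut for that assignment has capacity equal to a constant minus the weight of the noncrossing hyperedges.

A minimum network cut therefore gives a best assignment. The terminals ensure that it is a $k$-partition. For the correct guesses, $\mathcal Z$ is feasible, so the result is a minimum $k$-partition of $H$.

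### 5.3 Running Time Analysis

*Proof (of Theorem 2.2).* Section 5.1 handles $K>k$, so consider $K=k$.

The network in Step 4 has size $O(m|U|)$. It can be built in that time from the columns of $U$ and the hyperedge sizes. Maximum flow with $L$ arcs and integer capacities at most $C$ takes $L^{1+o(1)}\log(2C)$ time [3, 8]. Since $n\le m$, each choice in Step 3 costs
$$m^{1+o(1)}\,n_{k-1}\log(2W).$$

To count these choices, fix the coloring and the cardinalities of the guessed sets. There are $O(1)$ ways to do so. Let $r_i$ be the number of vertices guessed from $\hat Z_i$, and put $n_0=1$. By (7),
$$\prod_{i<k}n_i^{r_i}=\prod_{l=1}^{k-1}\Bigl(\frac{n_l}{n_{l-1}}\Bigr)^{\sum_{i\ge l}r_i}\le\prod_{l=1}^{k-1}\Bigl(\frac{n_l}{n_{l-1}}\Bigr)^{k-1-l}=n_1n_2\cdots n_{k-2}.$$
Up to polylogarithmic factors, the time for one skeleton is therefore
$$\Bigl(\prod_{i<k}\frac n{n_i}\Bigr)\cdot n_1\cdots n_{k-2}\cdot m^{1+o(1)}n_{k-1}\log(2W)=m^{1+o(1)}n^{k-1}\log(2W).$$
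There are $O(\log(mW))$ skeletons, which gives the stated time.

If $H$ is critical, some skeleton satisfies (S1)–(S3) with probability at least $0.9$. Repeating Steps 1–4 a constant number of times makes the overall success probability at least $1/2$. □

## 6 A CONDITIONAL LOWER BOUND

In this section, let $q=k-1\ge2$. We use the Lang–Weil estimate [17]. It states that a nonempty open subset of an absolutely irreducible $r$-dimensional variety over a fixed finite field has $(1+o(1))Q^r$ points over the extension field of order $Q$, as $Q\to\infty$.

**Lemma 6.1.** *For fixed $q$ and $D$, there is a finite field with distinct elements $a_1,\dots,a_q$ such that the following holds in every sufficiently large extension $\mathbb F_Q$. Let $f_i(y)$ be $a_iy^D$ plus an independent, uniformly random polynomial of degree less than $D$. With probability $\Omega(1)$, the differences $f_i-f_j$ for $i<j$ together have $\binom q2D$ distinct roots in $\mathbb F_Q$.*

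*Proof.* Take a prime $p>\max\{D,2^{q+1}\}$ and put $a_i=2^i$. As unknowns, take the $qD$ free coefficients and values $y_{ijt}$ for $i<j$ and $1\le t\le D$. Impose the $\binom q2D$ equations $f_i(y_{ijt})=f_j(y_{ijt})$.

Over $\overline{\mathbb F}_p$, there is a solution with all $y_{ijt}$ distinct. Indeed, for $f_i=a_iy^D-a_i^2$ we have
$$f_i-f_j=(a_i-a_j)(y^D-a_i-a_j),$$
and the sums $a_i+a_j$ are distinct and nonzero.

An irreducible component through this solution has dimension at least $qD$ and is defined over some finite field. By Lang–Weil, large extensions $\mathbb F_Q$ of that field have $\Omega(Q^{qD})$ solutions with distinct roots. Each tuple of polynomials accounts for at most $(D!)^{\binom q2}$ of them. □

*Proof (of Theorem 1.2).* We may assume $\varepsilon\le1$. Fix an integer $D\ge4C/\varepsilon$.

Take a bounded-width formula with $N$ variables and $\ell=N^{O(1)}$ clauses, where $q$ divides $N$. Split the variables into $q$ equal groups. Create a root vertex, and one vertex for every assignment to every group. Thus $n=O(2^{N/q})$.

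Choose a field from Lemma 6.1 with $Q^D\ge2^{N/q}$ and $Q=O(2^{N/(qD)})$. For each $i$, independently choose a uniformly random injection from the vertices of group $i$ to the polynomials of degree $D$ with leading coefficient $a_i$.

There are two kinds of hyperedges, and all of them contain the root.

- For each point of $\mathbb F_Q^2$, create $L=2^q\ell+1$ parallel hyperedges. They contain the vertices whose polynomials pass through that point.
- For each clause and each nonzero $b\in\{0,1\}^q$, create one hyperedge. It contains a vertex of group $i$ when the indicator that this partial assignment satisfies the clause differs from $b_i$.

A hyperedge crosses a partition exactly when it meets a part not containing the root. Hence $\lambda_k$ is the minimum number of hyperedges met by $q$ nonroot vertices.

Two of the polynomials agree on at most $D$ points. If they belong to the same group, they agree on at most $D-1$. So any $q$ nonroot vertices cover at least $P=qQ-\binom q2D$ points. They cover at least $P+1$ unless there is one from each group.

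Now take one vertex from each group. These vertices meet $2^q-2$ hyperedges of each clause satisfied by the combined assignment, and $2^q-1$ hyperedges of each other clause. Therefore
$$\lambda_k\le LP+(2^q-2)\ell$$
implies that the formula is satisfiable. Conversely, the vertices of a fixed satisfying assignment cover exactly $P$ points with constant probability, by Lemma 6.1. In that case the inequality holds.

The hypergraph has $m=2^{2N/(qD)}N^{O(1)}$ hyperedges and can be built in $mn\,N^{O(1)}$ time. With a constant number of repetitions, an $O(m^Cn^{q-\varepsilon})$-time algorithm would decide satisfiability in $2^{(1-\varepsilon/(2q))N}N^{O(1)}$ time for every fixed width. This contradicts randomized SETH. □
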